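# Global Tracking Without Measurements for the Periodic Kuramoto–Sivashinsky Equation, Outside an Arbitrarily Short Actuated Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We control the nonlinear Kuramoto–Sivashinsky equation on a circle without measuring its state. Fix any length, any known destabilizing coefficient, any decay rate, and an arbitrarily short interval $\omega$. Fix also a zero-mean unforced trajectory that has run for one unit of time, such as the origin, an unstable periodic orbit, or a trajectory on the attractor. We construct one smooth and bounded open-loop force, supported in $\omega$ and active for an arbitrarily small fraction of the time. Under this force, every solution with zero-mean initial state converges at the prescribed exponential rate to a trajectory that equals the chosen one outside $\omega$. The force is time-periodic when the chosen trajectory is steady or periodic. The proof shows that an open-loop force can approximately reproduce, on compact sets of initial states, any continuous state-dependent control that acts in $\omega$, has zero mean, and vanishes on the chosen trajectory. We do not estimate the amplitude of the force.

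## 1 Introduction

The design of a controller for a partial differential equation depends on where one can act and on what one can measure. For an unstable equation actuated on a small part of its domain, measurements appear indispensable: perturbations grow where the input does not act, and the input needed to cancel them depends on their sign and size. Much work therefore seeks to reduce the amount of data that the controller uses.

For the Kuramoto–Sivashinsky (KS) equation, Maghenem, Prieur, and Witrant [1] measure the state alternately on two sub-domains. They exploit the convective nonlinearity to obtain decay estimates for an arbitrary destabilizing coefficient, and an adaptive version is given in [2]. They also point out that control which is intermittent in space and time, as in the synchronization studies [3, 4], has been supported mainly by simulations.

Other KS controllers use measurements as well. Global boundary stabilization is obtained in [5] for a small destabilizing coefficient. Larger coefficients are treated by Fredholm transformations in [6, 7] and by local output feedback in [8]. Prescribed trajectories are tracked by state feedback in [9, 10]; in [9], the result is semiglobal and the actuators are spread over the domain. Stabilization without measurements is the subject of vibrational control [11] and of stabilization by stirring [12], but these works modify the dynamics throughout the domain.

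In this paper, we remove the measurements and keep the actuation local. We consider the KS equation on a circle, with zero-mean initial states, known coefficients, and an additive force in an arbitrarily short interval $\omega$. Theorem 3 provides one open-loop force under which all solutions converge exponentially, outside $\omega$, to a prescribed unforced trajectory in the class of Definition 1. The length, the destabilizing coefficient, and the rate are arbitrary. To our knowledge, even the local statement for the origin is new. The actuation differs from the boundary actuation of [1], for the reason given in Remark 2.

The idea is to let the equation inside $\omega$ compute the feedback. The force creates a drift, which moves the values of a primitive of the error. The fourth-order diffusion combines these values linearly, and its overshoot permits arbitrary coefficients. The convective term multiplies them. These three operations approximately reproduce any continuous state-dependent control that acts in $\omega$, has zero mean, and vanishes on the reference (Theorem 2).

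Several ingredients come from earlier work. Small-time control through diffeomorphisms is used in [13]. Large short inputs that create new directions through a quadratic term go back to [14]; see [15] for their combination with the Stone–Weierstrass theorem, and [16] for the control of ensembles. Impulsive feedback based on unique continuation at one time follows [17]. Our global step adapts the return method [18] and quasi-static deformation [19].

Section 2 formulates the problem, and Section 3 develops the three operations. Sections 4 and 5 contain the local and global results. The lemmas are proved in the Appendix.

**Notation.** Let $\mathbb T:=\mathbb R/L\mathbb Z$ and $\omega:=(x_-,x_+)$, with $0<x_+-x_-<L$. We write $\|\cdot\|$ for the $L^2(\mathbb T)$ norm and the associated operator norm, and $|\cdot|_\infty$ for the supremum over all variables. The space $H$ consists of the zero-mean functions in $L^2(\mathbb T)$, and $H_\omega$ of those elements of $H$ that vanish outside $\omega$. The Fourier multiplier with symbol $|k|$, $k\in(2\pi/L)\mathbb Z$, is $|D|$. The constant $C$ may change from line to line.

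## 2 Problem Formulation

Given $L>0$ and $\lambda\ge0$, consider

$$\Sigma_1:\quad u_t+uu_x+Au=f,\qquad A:=\partial_x^4+\lambda\partial_x^2,\qquad x\in\mathbb T.$$

Let $S_t$ be its flow on $H$ when $f=0$. The origin is unstable when $\lambda L^2>4\pi^2$.

### 2.1 Sensing Scenario and References

No information on $u$ is available at any time. The designer knows $L$, $\lambda$, and the trajectory to be tracked.

**Definition 1.** Let $\mathcal B$ be the closure of $S_1(H)$ in $H$. A *reference* is a trajectory $r(t)=S_tr(0)$, $t\ge0$, with $r(0)\in\mathcal B$.

All zero-mean equilibria, periodic orbits, and trajectories on the global attractor are references. So is every unforced solution in $H$ after one unit of time.

**Remark 1.** Two solutions driven by the same force keep the difference of their means. The initial mean must therefore be fixed, and we fix it at zero.

### 2.2 Intermittent Open-Loop Control

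A *drift on* $(t_0,t_1)$ is a function $a\in C_c^\infty(\omega\times(t_0,t_1))$. Its *active time* is the measure of the projection of its support onto the time axis. A drift on $(0,\infty)$ is a locally finite concatenation of such functions. Given a drift and a reference, we apply

$$f=f_a:=a_t+(ra)_x+aa_x+Aa.\tag{1}$$

This force vanishes outside the support of $a$. It makes $r+a$ a solution to $\Sigma_1$, and $r+a$ equals $r$ outside $\omega$. The error $z:=u-r-a$ satisfies, with $\nu=1$,

$$\Sigma_2:\quad z_t+\big((r+a)z\big)_x+\nu zz_x+Az=0.$$

The flow of $\Sigma_2$ on $H$ from time $s$ to time $t$ is denoted by $\Phi^a_{t,s}$ when $\nu=1$, and by $M^a_{t,s}$ when $\nu=0$. The dependence on $r$ is implicit. Multiplying $\Sigma_2$ by $z$ gives

$$\frac{d}{dt}\|z\|^2\le\Big(\frac{\lambda^2}{2}+|(r+a)_x(\cdot,t)|_\infty\Big)\|z\|^2.\tag{2}$$

The standard well-posedness properties that we use are listed as (W1)–(W3) in Appendix A.1.

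**Remark 2.** Suppose instead that $u$ and $u_x$ are prescribed at isolated points, as in [1], but in open loop. If zero is to be a solution between two consecutive points at distance $\ell$, the prescribed values must vanish. The dynamics between them is then the uncontrolled clamped equation, which is linearly unstable when $\lambda\ell^2>4\pi^2$ [5]. This is why we act on an interval.

## 3 General Approach

We first collect some properties of the equation.

**Lemma 1.**

1. The set $\mathcal B$ is compact and $S_t\mathcal B\subset\mathcal B$. For some $\sigma>0$, $\sup_{v\in\mathcal B}\|e^{2\sigma|D|}v\|<\infty$.
2. For $v\in H$ and $t>0$, the function $S_tv$ is real analytic. Every map $\Phi^a_{t,s}$ is injective.
3. Let $E:=e^{-\sigma|D|}$. For each $T>0$, there is $C_T$ such that, for all references and all $s\ge0$,
$$\|E^{-1}M^0_{s+T,s}v\|\le C_T\|Ev\|\qquad\forall v\in H.\tag{3}$$

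In particular, a time shift of a reference is a reference, and each derivative of $r$ is bounded uniformly over all references.

A suitable primitive $h$ of $z$ solves

$$\Sigma_3:\quad h_t+(r+a)h_x+\frac\nu2h_x^2+Ah=0.$$

Let $\Psi^a_{t,s}$ be the flow of $\Sigma_3$ on $C(\mathbb T)$.

Since the state is unknown, one drift must handle a whole family of states. Let $\Theta$ be a compact metric space indexing the family. A *curve* is a continuous map $\mathbf h:\mathbb T\to C(\Theta)$, that is, a continuous real function of $(x,\theta)$. The flow acts on a curve separately for each $\theta$.

**Definition 2.** Fix $\nu\in\{0,1\}$. We write $\mathbf h\rightsquigarrow\mathbf k$ if, for each $\epsilon>0$, there are $\tau\in(0,\epsilon)$ and a drift $a$ on $(0,\tau)$ such that $|\Psi^a_{\tau,0}\mathbf h-\mathbf k|_\infty<\epsilon$ for every reference.

**Lemma 2.**

1. The relation $\rightsquigarrow$ is reflexive and transitive, and $\{\mathbf k:\mathbf h\rightsquigarrow\mathbf k\}$ is closed under uniform limits.
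2. Let $\mathbf h\rightsquigarrow\mathbf k$, $t_0<t_1$, and $0<\epsilon<t_1-t_0$. Then some drift $a$ on $(t_0,t_0+\epsilon)$ satisfies $\|\partial_x\Psi^a_{t_1,t_0}\mathbf h-\partial_x\Psi^0_{t_1,t_0}\mathbf k\|<\epsilon$ for all $\theta$ and all references.
3. Suppose that, for all small $\tau>0$, $\mathbf h\rightsquigarrow\mathbf h_\tau$ and $\Psi^0_{\tau,0}\mathbf h_\tau\rightsquigarrow\mathbf k_\tau$, where the last two curves are indexed by $(\theta,r(0))\in\Theta\times\mathcal B$. If $\mathbf k_\tau\to\mathbf k$ uniformly as $\tau\to0$, then $\mathbf h\rightsquigarrow\mathbf k$.

Let $\Gamma$ be the even Schwartz function on $\mathbb R$ with Fourier transform $e^{-k^4}$. The step response of the fourth-order diffusion is $\Lambda(y):=\int_{-\infty}^y\Gamma$. We have $\Lambda(-y)=1-\Lambda(y)$ and

$$\int_0^\infty y\,(1-\Lambda(y))\,dy=\frac14\int_{\mathbb R}y^2\,\Gamma(y)\,dy=0.$$

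Since $\Lambda(0)=1/2$, the function $\Lambda$ must exceed $1$ somewhere. Hence, for some $c_0>0$,

$$[-c_0,1+c_0]\subset\Lambda(\mathbb R).\tag{4}$$

The next lemma gives two elementary operations.

**Lemma 3.** Let $\nu\in\{0,1\}$ and let $\mathbf h$ be a curve.

1. Let $\psi:\bar\omega\to\bar\omega$ be continuous, nondecreasing, and onto, and extend it by the identity. Then $\mathbf h\rightsquigarrow\mathbf h\circ\psi$.
2. Let $[\alpha,\beta]\subset\bar\omega$ and let $\rho:(\alpha,\beta)\to\mathbb R$ be an increasing homeomorphism. Then $\mathbf h\rightsquigarrow\mathbf k$, where $\mathbf k=\mathbf h$ outside $(\alpha,\beta)$ and
$$\mathbf k(x)=\mathbf h(\alpha)+\big(\mathbf h(\beta)-\mathbf h(\alpha)\big)\Lambda(\rho(x))\qquad\forall x\in(\alpha,\beta).$$

The *increments* of $\mathbf h$ are the functions $\mathbf h(x)-\mathbf h(y)\in C(\Theta)$, with $x,y\in\bar\omega$. Let $V(\mathbf h)$ be their closed linear span. Because of (4), the two operations generate all linear computations on the increments.

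**Lemma 4.** Let $\nu\in\{0,1\}$ and let $\mathbf h$, $\mathbf k$ be curves that agree outside $\omega$. If $\mathbf k(x)-\mathbf h(x)\in V(\mathbf h)$ for all $x$, then $\mathbf h\rightsquigarrow\mathbf k$.

The convective term adds multiplication.

**Lemma 5.** When $\nu=1$, Lemma 4 holds with $V(\mathbf h)$ replaced by the closed subalgebra of $C(\Theta)$ that it generates, without adjoining the constants.

**Remark 3.** The order of the equation matters. If $A$ is replaced by $-\partial_x^2$, the maximum of a solution to $\Sigma_3$ cannot increase, and Lemma 4 is false.

## 4 Main Result 1: Local Tracking With One Pulse per Period

### 4.1 Control Design

We first choose an impulsive linear feedback, in the spirit of [17]. The drift will reproduce its effect.

**Lemma 6.** For each $\eta>0$, there is a bounded finite-rank operator $\mathcal K:H\to H_\omega$ such that $\|E(I+\mathcal K)\|\le\eta$.

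### 4.2 $L^2$ Exponential Stability

**Theorem 1.** Let $T,\gamma,\epsilon>0$. There exist $\delta>0$ and a drift $a$ on $(0,T)$, supported in a time interval of length less than $\epsilon$, such that, for every reference,

$$\|\Phi^a_{T,0}z\|\le e^{-\gamma T}\|z\|\qquad\text{for all }z\in H\text{ with }\|z\|\le\delta.\tag{5}$$

If $a$ is extended $T$-periodically, there is $\kappa>0$ such that $\|z(t)\|\le\kappa e^{-\gamma t}\|z(0)\|$ whenever $\|z(0)\|\le\delta$.

*Proof.* Take $\nu=0$ and $\Theta:=\{Ev:v\in H,\ \|v\|\le1\}$, which is compact. Let $\mathbf h(x)(\theta):=\int_{x_-}^x\theta$.

For $e\in H$, the function $\theta\mapsto\langle\theta,e\rangle$ has norm $\|Ee\|$ in $C(\Theta)$. The increments of $\mathbf h$ correspond to $e_{x,y}:=\mathbf 1_{(x,y)}-(y-x)/L$, with $(x,y)\subset\omega$. If $v\in H$ is orthogonal to every $Ee_{x,y}$, the analytic function $Ev$ vanishes on $\omega$, so $v=0$. Thus the functions $Ee_{x,y}$ span a dense subspace of $H$, and $V(\mathbf h)$ contains $\langle\cdot,e\rangle$ for every $e\in H$.

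Let $\mathcal K$ come from Lemma 6 and set $\mathbf k(x)(\theta):=\int_{x_-}^x(\theta+\mathcal K\theta)$. Since $\mathcal K$ has finite rank and takes values in $H_\omega$, Lemma 4 gives $\mathbf h\rightsquigarrow\mathbf k$. By Lemma 2(2) and (3), some drift acting on an arbitrarily short interval after $T/2$ satisfies

$$\|M^a_{T,T/2}\theta\|\le\|M^0_{T,T/2}(\theta+\mathcal K\theta)\|+\eta\le(C_{T/2}+1)\eta\qquad\forall\theta\in\Theta.$$

By (3) again, $M^0_{T/2,0}$ maps the unit ball into $C_{T/2}\Theta$. Hence $\|M^a_{T,0}\|\le C_{T/2}(C_{T/2}+1)\eta$, which is at most $e^{-\gamma T}/2$ for small $\eta$.

The quadratic estimate in (W2) now gives (5). The last assertion follows by iterating (5) and using (2) within each period. ∎

**Remark 4.** The drift in Theorem 1 does not depend on $r$. The force (1) therefore uses only the current values of $r$ on $\omega$, during one short pulse per period. This gives local synchronization outside $\omega$ with a driving system, without observing the driven one.

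## 5 Main Result 2: Global Tracking

### 5.1 Control Design

We introduce an auxiliary controller that knows the initial state, and then show that this knowledge is unnecessary.

**Definition 3.** Let $r$ be a reference, $T>0$, and $\Theta\subset H$ a compact set containing $0$. A *virtual controller* consists of times $0\le t_1<\dots<t_m<T$ and continuous maps

$$g:\Theta\to L^1(0,T;H_\omega),\qquad G_1,\dots,G_m:\Theta\to H_\omega,$$

all vanishing at $\theta=0$. Its trajectory $y(\cdot\,;\theta)$ starts from $r(0)+\theta$, solves $\Sigma_1$ with $f=g(\theta)$, and jumps by $G_i(\theta)$ at $t_i$.

**Theorem 2.** For every virtual controller and every $\epsilon>0$, there is a drift $a$ on $(0,T)$, with active time less than $\epsilon$, such that the solutions $u(\cdot\,;\theta)$ to $\Sigma_1$ starting from $r(0)+\theta$ under the single force $f_a$ satisfy

$$\sup_{\theta\in\Theta}\|u(T;\theta)-y(T;\theta)\|<\epsilon.$$

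*Proof.* We take $\nu=1$ and proceed in three steps.

*Step 1: one impulse.* Let $s<t$, and let $G:\Theta\to H_\omega$ be continuous with $G(0)=0$. We claim that $\Phi^0_{t,s}(\theta+G(\theta))$ can be approximated uniformly on $\Theta$ by $\Phi^a_{t,s}\theta$, with arbitrarily small active time.

Let $\mathbf h$ and $\mathbf g$ be the primitives of $\theta$ and $G(\theta)$ that vanish at $x_-$. For small $\tau>0$, put $\mathbf h_\tau:=\Psi^0_{s+\tau,s}\mathbf h$. Its derivative is

$$\Phi^0_{s+\tau,s}\theta=S_\tau(r(s)+\theta)-r(s+\tau).$$

By Lemma 1(2), this function is analytic and determines $\theta$. Its restriction to $\omega$ therefore determines $\theta$. Hence the increments of $\mathbf h_\tau$ separate the points of $\Theta$, and they all vanish at $\theta=0$. By the Stone–Weierstrass theorem, the closed algebra they generate is $\{q\in C(\Theta):q(0)=0\}$.

Lemma 5 gives $\mathbf h_\tau\rightsquigarrow\mathbf h_\tau+\mathbf g$. By Lemma 2(2), we can approximate

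$$\Phi^0_{t,s+\tau}\big(\Phi^0_{s+\tau,s}\theta+G(\theta)\big).$$

By (W2), this tends uniformly to $\Phi^0_{t,s}(\theta+G(\theta))$ as $\tau\to0$, which proves the claim.

*Step 2: finitely many impulses.* Assume $g=0$ and put $t_{m+1}:=T$. Suppose that a drift on $(0,t_i)$ brings $\Phi^a_{t_i,0}\theta$ within $\eta\le1$ of $y(t_i^-;\theta)-r(t_i)$ for all $\theta$. For $i=1$, the zero drift does so.

By Lemma 1(2), $\Phi^a_{t_i,0}$ is a homeomorphism of $\Theta$ onto a compact set, and it fixes $0$. Apply Step 1 on that set, over $(t_i,t_{i+1})$, with $G:=G_i\circ(\Phi^a_{t_i,0})^{-1}$ and accuracy $\eta$. The error at $t_{i+1}$ is at most $(C+1)\eta$. Here $C$ is a Lipschitz constant of the free flow on a fixed bounded set, so it does not depend on the drifts. Induction on $i$, with $\eta$ small, settles the case $g=0$.

*Step 3: a distributed force.* Put $s_j:=jT/n$, and replace $g$ by the impulses $\int_{s_j}^{s_{j+1}}g\,dt$ at the times $s_j$, $0\le j<n$. The linear maps

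$$g\mapsto\sum_{s_j\le t,\ j<n}e^{-(t-s_j)A}\int_{s_j}^{s_{j+1}}g(s)\,ds-\int_0^te^{-(t-s)A}g(s)\,ds$$

are bounded uniformly in $n$ from $L^1(0,T;H)$ to the bounded $H$-valued functions of $t\in[0,T]$. They tend to zero when $g$ is continuous with finitely many Fourier modes. By density, they tend to zero uniformly on the compact set $g(\Theta)$. By (W1), the modified trajectories converge to $y$ uniformly in $\theta$. Step 2 completes the proof. ∎

It remains to find a virtual controller that works for large errors. The set $\Theta_*:=\mathcal B-\mathcal B$ is compact and contains every error after one unit of free evolution.

**Lemma 7.** For each $\delta>0$, there is $T_*>0$ such that, for every reference, some virtual controller on $\Theta_*$ with horizon $T_*$ satisfies $\|y(T_*;\theta)-r(T_*)\|\le\delta$ for all $\theta\in\Theta_*$.

This controller slowly builds up a fast uniform current outside $\omega$. It erases the error as the current carries it through $\omega$, and then slowly removes the current.

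### 5.2 $L^2$-Stability Analysis

**Theorem 3.** Let $L>0$ and $\lambda\ge0$, let $\omega\subset\mathbb T$ be a nonempty open interval, let $r$ be a reference, and let $\gamma,\epsilon>0$. There is $T_0>0$ such that, for every $\bar T\ge T_0$, there exist a drift $a$ on $(0,\infty)$ and $\kappa>0$ with the following properties.

1. The drift $a$ and the force $f_a$ are bounded together with each of their derivatives, and vanish outside $\omega$. Their active time in each interval $[k\bar T,(k+1)\bar T]$, $k=0,1,\dots$, is less than $\epsilon\bar T$.
2. For every $t_0\ge0$, every solution to $\Sigma_1$ with $f=f_a$ and $(u-r-a)(t_0)\in H$ satisfies
$$\|(u-r-a)(t)\|\le\kappa e^{-\gamma(t-t_0)}\|(u-r-a)(t_0)\|\qquad\forall t\ge t_0.\tag{6}$$
3. If $r$ is $\bar T$-periodic, so are $a$ and $f_a$.

In particular, for every $u(0)\in H$,

$$\|u(t)-r(t)\|_{L^2(\mathbb T\setminus\omega)}\le\kappa e^{-\gamma t}\|u(0)-r(0)\|\qquad\forall t\ge0.$$

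The same bound holds on the whole circle whenever $a(\cdot,t)=0$.

For a steady or periodic reference, item 3 applies with $\bar T$ a large multiple of a period. Taking $r=0$, one time-periodic force in $\omega$ extinguishes every solution starting in $H$ on the rest of the circle, however long the circle is.

### 5.3 Proof of Theorem 3

*Local phase.* Apply Theorem 1 with $T=1$ and rate $2\gamma$. This gives a drift $a_{\rm loc}$ with active time less than $\epsilon$ and a radius $\delta$, both independent of the reference.

*Global phase.* Let $T_*$ come from Lemma 7 with accuracy $\delta/4$, and put $T_g:=1+T_*$. For any reference and any $z\in H$,

$$\Phi^0_{1,0}z=S_1(r(0)+z)-S_1r(0)\in\Theta_*.$$

Lemma 7 and Theorem 2, applied to the shifted reference, give a drift on $(1,T_g)$ with active time less than $\epsilon$ such that $\|\Phi^a_{T_g,1}\theta\|\le\delta/2$ on $\Theta_*$.

By (W2), the same drift gives the bound $\delta$ for all references starting near $r(0)$. Since $\mathcal B$ is compact, finitely many drifts $a_1,\dots,a_J$ suffice for all references. Assign to each point of $\mathcal B$ one index $j$ that works for it. Together with (2), this yields a constant $C_g$ such that, for every reference and its assigned index,

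$$\|\Phi^{a_j}_{T_g,0}z\|\le\min\{\delta,\ C_g\|z\|\}\qquad\forall z\in H.\tag{7}$$

*Concatenation.* For $\bar T\ge T_g$, let $N:=\lfloor\bar T-T_g\rfloor$. On $[k\bar T,(k+1)\bar T]$, apply the drift assigned to $r(k\bar T)$, then $N$ copies of $a_{\rm loc}$, and then the zero drift for the remaining time, which is less than one. By (7), (5), and (2),

$$\|z((k+1)\bar T)\|\le CC_ge^{-2\gamma N}\|z(k\bar T)\|,$$

with $C$ independent of $\bar T$. The factor is at most $e^{-\gamma\bar T}$ once $\bar T\ge T_0$, for $T_0$ large.

Only finitely many drifts are used. Hence (2) gives $\|z(t)\|\le e^{c(t-s)}\|z(s)\|$ for a constant $c$. Applying this on the at most two incomplete cycles in $[t_0,t]$ proves (6) with $\kappa:=e^{2(c+\gamma)\bar T}$.

The active time per cycle is less than $(N+1)\epsilon\le\epsilon\bar T$. The bounds in item 1 follow from (1) and Lemma 1. Finally, the drift in a cycle depends only on $r(k\bar T)$, which gives item 3. ∎

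**Remark 5.** The deviation inside $\omega$ cannot be removed in general. If $\lambda L^2>4\pi^2$, there is $\delta_1>0$ such that, whatever the force, no solution $\bar u$ with $\sup_{t\ge t_0}\|\bar u(t)\|\le\delta_1$ is Lyapunov stable.

To see this, choose $\mu>0$ below the largest eigenvalue of $-A$ and outside its spectrum. Let $\Pi$ project onto the modes with eigenvalue above $\mu$. For $z:=u-\bar u\in H$, put $Q:=\|\Pi z\|^2-\|z-\Pi z\|^2$. Since $z_t+Az=-((\bar u+z/2)z)_x$,

$$\dot Q-2\mu Q\ge\big(c-C\|\bar u+z/2\|\big)\|z_{xx}\|^2$$

for some $c>0$. For small $\delta_1$, the right-hand side is nonnegative while $\|z\|\le\delta_1$. Every nonzero $z(t_0)\in\Pi H$ therefore leaves that ball. Thus, for $r=0$, the drift in Theorem 3 cannot be uniformly small and cannot tend to zero.

## 6 Conclusion and Future Work

For the periodic KS equation with zero-mean initial states and known coefficients, global exponential tracking outside an arbitrarily short actuated interval requires no measurements. Under a suitable force, the equation inside that interval performs the work of the sensor and of the controller.

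The construction relies on compactness and analytic continuation, so it gives no estimate of the force amplitude or of $\kappa$. Obtaining such estimates is the main remaining question. The force (1) also uses the exact value of $\lambda$. Unknown coefficients and clamped boundary conditions are left for future work.

## Appendix

### A.1 Intermediate Results

The Fourier coefficients of a product $vw$ are bounded by $C\|v\|\|w\|$. Hence, on bounded time intervals,

$$\|e^{-tA}\partial_x(vw)\|\le Ct^{-3/8}\|v\|\|w\|.\tag{8}$$

Duhamel's formula, (8), the singular Gronwall inequality, and energy estimates give the following standard facts; see [20] for the general theory.

**(W1)** With an initial state in $H$, a force in $L^1(0,T;H)$, and finitely many jumps in $H$, $\Sigma_1$ has a unique solution. It depends continuously on these data in $L^\infty(0,T;H)\cap L^2(0,T;H^2(\mathbb T))$. For data in a bounded set,
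$$\sup_t\|y-\tilde y\|\le C\sup_t\|y_{\rm lin}-\tilde y_{\rm lin}\|,$$
where $y_{\rm lin}$ has the same data as $y$ and solves the equation without its quadratic term.

**(W2)** Solutions to $\Sigma_2$ are global and smooth after the initial time. For a fixed drift and bounded $t-s$, the map $\Phi^a_{t,s}$ is Lipschitz on bounded sets and satisfies $\|\Phi^a_{t,s}z-M^a_{t,s}z\|\le C\|z\|^2$. It depends continuously on $r(0)$, uniformly for $z$ in bounded sets. As $\tau\to0$, $\Phi^0_{s+\tau,s}$ tends to the identity uniformly on compact sets.

The estimates in (W2) are uniform over references by Lemma 1(1), whose proof uses only the unforced equation.

For the supremum norm, put $\Gamma_t(x):=t^{-1/4}\Gamma(t^{-1/4}x)$. Then $|\partial_x^j\Gamma_t*v|_\infty\le Ct^{-j/4}|v|_\infty$.

**Lemma 8.** For each $R>0$, the following holds for all sufficiently small $\tau$. Let $w_0$, $b$, $F$ be continuous, with $|w_0|_\infty\le R$, $|b|_\infty\le R\tau^{-1/2}$, and $|F|_\infty\le R/\tau$. Then

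$$w_t+bw_x+\frac\nu2w_x^2+Aw=F,\qquad w(0)=w_0,$$

has a unique mild solution with $\mathcal N(w):=\sup_{0<t\le\tau}\big(|w(t)|_\infty+t^{1/4}|w_x(t)|_\infty\big)<\infty$. It is Lipschitz in $w_0$ for this norm, and

$$\Big|w(\tau)-\Gamma_\tau*w_0-\int_0^\tau\Gamma_{\tau-s}*F(s)\,ds\Big|_\infty\le C_R\,\tau^{1/4}.$$

*Proof.* Write Duhamel's formula with the kernel $\Gamma_t$. The contribution of $w_0$ and $F$ has $\mathcal N$-norm at most $CR$. The contributions of $bw_x$, $w_x^2$, and $\lambda\partial_x(w_x)$ have $\mathcal N$-norms at most

$$CR\tau^{1/4}\mathcal N(w),\qquad C\tau^{1/2}\mathcal N(w)^2,\qquad C\lambda\tau^{1/2}\mathcal N(w),$$

respectively. The corresponding bounds hold for differences. The contraction principle gives all the assertions. ∎

After a positive time, $h_x$ belongs to $H$ and solves $\Sigma_2$, while $\frac{d}{dt}\int h=-\int\big((r+a)h_x+\frac\nu2h_x^2\big)$. Lemma 8 and (W2) therefore give the following, uniformly over references.

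**(W3)** $\Sigma_3$ is globally well posed in $C(\mathbb T)$, with continuous dependence on $r(0)$. For a fixed drift and $t-s$ in a compact subset of $(0,\infty)$, $\Psi^a_{t,s}$ is Lipschitz on bounded sets from $C(\mathbb T)$ to $H^1(\mathbb T)$, and maps bounded sets to bounded sets of $C^5(\mathbb T)$. As $\tau\to0$, $\Psi^0_{s+\tau,s}$ tends to the identity uniformly on compact subsets of $C(\mathbb T)$.

For data in $H^1(\mathbb T)$, the derivative of the solution to $\Sigma_3$ is the solution to $\Sigma_2$, by density of smooth data.

### A.2 Proof of Lemma 1

*A bound independent of the initial state.* We use an interaction functional in the spirit of [21, 22]. Let $u$ be an unforced solution in $H$, let $h$ be its zero-mean primitive, and put $m:=\|u\|^2$ and $J:=\int hu^2$. Then

$$\dot m\le-\|u_{xx}\|^2+\lambda^2m,\qquad h_t=-\frac{u^2}2+\frac m{2L}-\lambda u_x-u_{xxx}.$$

Integration by parts gives

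$$\dot J=\frac16\int u^4+\frac{m^2}{2L}-4\int uu_xu_{xx}-2\int hu_{xx}^2-2\lambda\int huu_{xx}.$$

We have $|h|_\infty\le Cm^{1/2}$ and $\|u\|+|u_x|_\infty\le C\|u_{xx}\|$. Hence, for some $C_0>0$,

$$|J|\le C_0m^{3/2},\qquad\dot J\ge\frac{m^2}{2L}-C_0m^{1/2}\|u_{xx}\|^2.$$

The function $W:=m^{3/2}-J/(2C_0)$ lies between $\frac12m^{3/2}$ and $\frac32m^{3/2}$. It satisfies $\dot W\le3\lambda^2W-cW^{4/3}$ for some $c>0$. Consequently, $\|u(t)\|\le R_0$ for all $t\ge1/2$, with $R_0$ independent of $u(0)$.

*Analyticity* (see also [23]). The Fourier coefficients of $e^{s|D|}(vw)$ are bounded by $C\|e^{s|D|}v\|\|e^{s|D|}w\|$, and (8) holds with $A-|D|$ in place of $A$. The local contraction argument therefore works in the norm $\sup_t\|e^{t|D|}u(t)\|$. It gives $\|e^{t|D|}S_tv\|\le CR$ for $\|v\|\le R$ and $t\le t_R$.

Applying this on a short interval ending at any $t>0$ proves analyticity. Applying it on $[1-2\sigma,1]$, with $2\sigma:=\min\{1/2,t_{R_0}\}$, proves the bound in item 1, and hence compactness. Invariance follows from $S_tS_1=S_1S_t$ and continuity.

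*Injectivity.* We use the classical Dirichlet quotient [20]. The difference $\zeta$ of two solutions satisfies $\zeta_t+\zeta_{xxxx}=F$, with $\|F\|\le C\|\zeta_{xx}\|$ on compact time intervals after the initial time. While $\zeta\neq0$, the quotient $Q:=\|\zeta_{xx}\|^2/\|\zeta\|^2$ satisfies

$$\dot Q\le\frac{\|F\|^2}{2\|\zeta\|^2}\le CQ,\qquad\frac{d}{dt}\log\|\zeta\|\ge-Q-CQ^{1/2}.$$

Thus a nonzero difference cannot vanish in finite time.

*Item 3.* Let $z$ solve $\Sigma_2$ with $\nu=0$ and $a=0$. Let $\beta$ increase affinely from $-\sigma$ to $\sigma$ on $[s,s+T]$, and put $\zeta:=e^{\beta|D|}z$. Young's convolution inequality and item 1 give

$$\|e^{\beta|D|}(rz)\|\le\Big(\sum_ke^{\sigma|k|}|\hat r_k|\Big)\|\zeta\|\le C\|\zeta\|.$$

For Fourier–Galerkin approximations, we obtain

$$\frac12\frac{d}{dt}\|\zeta\|^2\le-\|\zeta_{xx}\|^2+\lambda\|\zeta_x\|^2+\Big(\frac{2\sigma}T+C\Big)\|\zeta\|\|\zeta_x\|\le C(T)\|\zeta\|^2.$$

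Integrating and passing to the limit proves (3). ∎

### A.3 Proof of Lemma 2

Reflexivity follows from (W3) with $a=0$, and closedness is immediate. Suppose that $\mathbf h\rightsquigarrow\mathbf k\rightsquigarrow\mathbf l$. Choose first a drift that takes $\mathbf k$ near $\mathbf l$. Its flow is Lipschitz near $\mathbf k$, uniformly over references. Then precede it by a drift that takes $\mathbf h$ sufficiently near $\mathbf k$. The concatenation works because shifted references are references.

For item 2, take a drift of duration $\tau$ from Definition 2. At time $t_0+\tau$, both $\Psi^a_{t_0+\tau,t_0}\mathbf h$ and $\Psi^0_{t_0+\tau,t_0}\mathbf k$ can be made arbitrarily close to $\mathbf k$. Apply (W3) to the free flow from $t_0+\tau$ to $t_1$.

For item 3, fix a small $\tau$. A pause of length $\tau$, followed by a drift from the second relation, takes $\mathbf h_\tau$ near $\mathbf k$ for every reference. Precede this by a drift that takes $\mathbf h$ sufficiently near $\mathbf h_\tau$, as above. ∎

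### A.4 Proof of Lemma 3

*Item 1.* By closedness, we may assume that $\psi$ is a smooth diffeomorphism equal to the identity near $x_\pm$. We first let the curve evolve freely for a short fixed time. By (W3), the resulting profiles $h_0$ are uniformly close to the original ones and bounded in $C^5$.

Let $\phi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Restarting the clock, set

$$\psi_t:=\mathrm{id}+\phi(t/\tau)(\psi-\mathrm{id}),\qquad a:=-\frac{\partial_t\psi_t}{\partial_x\psi_t},\qquad\bar h:=h_0\circ\psi_t.$$

Then $a$ is a drift on $(0,\tau)$ and $\bar h_t+a\bar h_x=0$. The difference $d:=h-\bar h$ starts from zero and solves

$$d_t+bd_x+\frac\nu2d_x^2+Ad=-F,\qquad b:=r+a+\nu\bar h_x,\qquad F:=r\bar h_x+\frac\nu2\bar h_x^2+A\bar h.$$

Here $F$ is bounded in $C^1$ and $|b|_\infty+|b_x|_\infty\le C/\tau$. The energy estimate for $d_x$, obtained as in (2), gives $\|d_x\|\le C\tau$ on $[0,\tau]$. It follows that $|\frac{d}{dt}\int d|\le C$. Hence $|h(\tau)-h_0\circ\psi|_\infty\le C\tau$, uniformly in $\theta$ and $r$.

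*Item 2.* Choose coordinates so that $[\alpha,\beta]=[-\ell,\ell]$, and write $P:=\mathbf h(-\ell)$ and $Q:=\mathbf h(\ell)$. Let $\mathrm{sat}$ be the projection of $\mathbb R$ onto $[-\ell,\ell]$.

For $\sqrt\tau<\ell/4$, item 1 gives $\mathbf h\rightsquigarrow\mathbf h_\tau$, where $\mathbf h_\tau(x):=\mathbf h(\mathrm{sat}(\ell x/\sqrt\tau))$ on $[-\ell,\ell]$ and $\mathbf h_\tau:=\mathbf h$ elsewhere. This curve equals $P$ on $[-\ell,-\sqrt\tau]$ and $Q$ on $[\sqrt\tau,\ell]$. Define

$$\mathbf m_\tau(x):=P+(Q-P)\Lambda(\tau^{-1/4}x)\ \text{ on }(-\ell,\ell),\qquad\mathbf m_\tau:=\mathbf h\ \text{ elsewhere}.$$

We claim that $|\Gamma_\tau*\mathbf h_\tau-\mathbf m_\tau|_\infty\to0$.

- For $|x|\le\ell/2$, compare $\mathbf h_\tau$ with the step from $P$ to $Q$ on $\mathbb R$. They differ only on $[-\sqrt\tau,\sqrt\tau]$ and outside $[-\ell,\ell]$. The first set contributes $O(\tau^{1/4})$ to the convolution, and the second contributes a vanishing tail of $\Gamma$.
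- At the other points of $\mathbb T$, the curve $\mathbf h_\tau$ is independent of $\tau$ within distance $\ell/4$. Uniform continuity gives $\Gamma_\tau*\mathbf h_\tau=\mathbf h_\tau+o(1)=\mathbf m_\tau+o(1)$.

Lemma 8 now yields $\Psi^0_{\tau,0}\mathbf h_\tau=\mathbf m_\tau+o(1)$, uniformly in $\theta$ and $r$.

Apply item 1 again, with $\psi(x):=\mathrm{sat}(\tau^{1/4}\rho(x))$ on $(-\ell,\ell)$ and the identity elsewhere. The function $\mathbf m_\tau\circ\psi$ equals $\mathbf k$, except where $|\rho|\ge\ell\tau^{-1/4}$. There it equals $P$ or $Q$, and $\mathbf k$ differs from that value by $o(1)$. Lemma 2(3) concludes the proof. ∎

### A.5 Proof of Lemma 4

A *word* is a finite sequence $(P_0,\dots,P_n)$ of *letters* in $C(\Theta)$. Call it *attainable* if there are points $x_-=x_0<\dots<x_n=x_+$ and a curve $\mathbf h'$ such that

$$\mathbf h\rightsquigarrow\mathbf h',\qquad\mathbf h'=\mathbf h\text{ outside }\omega,\qquad\mathbf h'(x_i)=P_i\ \text{ for all }i.$$

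The following operations preserve attainability.

1. *Deleting an inner letter.* This is immediate.
2. *Inserting $P+c(Q-P)$ between neighbors $P,Q$, for any $c\in\mathbb R$.* For $c\in[-c_0,1+c_0]$, this follows from Lemma 3(2) and (4). The admissible values of $c$ are closed under multiplication: insert $R:=P+c(Q-P)$, insert $P+c'(R-P)$ between $P$ and $R$, and delete $R$. Finite products of elements of $[-c_0,1+c_0]$ cover $\mathbb R$.
3. *Exchanging two neighboring inner letters.* With $R:=2Q-P$, insertions and deletions give
$$(P,Q)\to(P,R,Q)\to(P,Q,R,P,Q)\to(Q,P).$$

Taking $c=0$ or $c=1$ copies any letter, including an end letter, to an inner position. We can thus copy letters, permute the inner ones, and form affine combinations of any two. Starting from a finite sample of $\mathbf h$, we obtain every word that has end letters $\mathbf h(x_\pm)$ and inner letters in the affine hull of $\mathbf h(\bar\omega)$.

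The values of $\mathbf k$ on $\bar\omega$ lie in the closure of this hull. Given $\eta>0$, choose a partition $x_-=y_0<\dots<y_n=x_+$ on whose intervals $\mathbf k$ oscillates by less than $\eta$. Choose an attainable word with $|P_i-\mathbf k(y_i)|_\infty<\eta$.

By Lemma 3(1), we may place its letters at the points $y_i$. Applying Lemma 3(2) on each $[y_i,y_{i+1}]$ then gives a curve within $(2+3|\Lambda|_\infty)\eta$ of $\mathbf k$. Closedness completes the proof. ∎

### A.6 Proof of Lemma 5

Let $q\in V(\mathbf h)$. We first construct a curve $\mathbf h'$, equal to $\mathbf h$ outside $\omega$, such that

$$\mathbf h\rightsquigarrow\mathbf h',\qquad V(\mathbf h')\supset V(\mathbf h)\cup\{q^2\}.\tag{9}$$

By Lemma 3(1), we may assume that $\mathbf h$ is constant on a closed interval $I\subset\omega$, without changing $V(\mathbf h)$. Let $\varphi$ be smooth and supported in the interior of $I$, with maximum $1$ at $x_1$. Let $x_2$ be an endpoint of $I$. Put

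$$\mathbf h':=\mathbf h-\tfrac12q^2\varphi_x^2,\qquad\mathbf h_\tau:=\mathbf h+\tau^{-1/2}q\varphi.$$

On $\bar\omega$, the curve $\mathbf h'$ takes all the values of $\mathbf h$, and one of its increments in $I$ is a nonzero multiple of $q^2$. This gives the inclusion in (9).

By Lemma 4, $\mathbf h\rightsquigarrow\mathbf h_\tau$. For each $\theta$, the function $w(t):=\Psi^0_{t,0}\mathbf h_\tau-\tau^{-1/2}q\varphi$ solves the equation of Lemma 8 with

$$b=r+\tau^{-1/2}q\varphi_x,\qquad F=-\frac{q^2\varphi_x^2}{2\tau}-\tau^{-1/2}q\,(r\varphi_x+A\varphi).$$

Therefore, uniformly in $x$, $\theta$, and $r$,

$$\mathbf l_\tau:=\Psi^0_{\tau,0}\mathbf h_\tau=\mathbf h'+\tau^{-1/2}q\varphi+o(1).$$

Since $\varphi_x(x_1)=\varphi_x(x_2)=0$, we have $\mathbf l_\tau(x_1)-\mathbf l_\tau(x_2)=\tau^{-1/2}q+o(1)$. Lemma 4, with the index set $\Theta\times\mathcal B$, gives

$$\mathbf l_\tau\rightsquigarrow\mathbf l_\tau-\big(\mathbf l_\tau(x_1)-\mathbf l_\tau(x_2)\big)\varphi=\mathbf h'+o(1).$$

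Lemma 2(3) proves (9).

Now let $\mathbf k$ be as in the statement. By piecewise affine interpolation and closedness, we may assume that $\mathbf k-\mathbf h=\sum_{j=1}^nq_j\varphi_j$. Here each $\varphi_j$ is continuous and vanishes outside $\omega$, and each $q_j$ is a polynomial without constant term in elements of $V(\mathbf h)$.

Using $2qq'=(q+q')^2-q^2-q'^2$, finitely many applications of (9) lead to a curve $\mathbf h''$ with $V(\mathbf h'')\supset V(\mathbf h)\cup\{q_1,\dots,q_n\}$. Since $\mathbf h''(x_-)=\mathbf h(x_-)$, we have $\mathbf k(x)-\mathbf h''(x)\in V(\mathbf h'')$ for all $x$. Lemma 4 gives $\mathbf h''\rightsquigarrow\mathbf k$. ∎

### A.7 Proof of Lemma 6

If $v\in H$ is orthogonal to $EH_\omega$, then $Ev$ is constant on $\omega$. Being analytic with zero mean, it vanishes, so $v=0$. Thus $EH_\omega$ is dense in $H$.

Let $(e_j)$ be a real orthonormal Fourier basis of $H$. Choose $n$ such that $\|E-\sum_{j\le n}\langle\cdot,e_j\rangle Ee_j\|\le\eta/2$. Then choose $g_j\in H_\omega$ with $\|Eg_j+Ee_j\|\le\eta/(2n)$. The operator $\mathcal K:=\sum_{j\le n}\langle\cdot,e_j\rangle g_j$ has the required property. ∎

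### A.8 Proof of Lemma 7

*A moving frame.* Choose a smooth $p\in H$ equal to $1$ outside a compact subset of $\omega$, and write $\mathcal T_\xi v:=v(\cdot+\xi)$. Let $U(t)$ be piecewise constant and put $\xi(t):=\int_0^tU$. We seek $y$ in the form

$$y=Up+\mathcal T_{-\xi}v,$$

where $v$ solves the unforced equation between jumps. Substitution shows that $y$ then solves $\Sigma_1$ with the force

$$g=U^2pp_x+UAp+U\big((p-1)\mathcal T_{-\xi}v\big)_x\in H_\omega.\tag{10}$$

Put $e:=v-r$. Between jumps, $e$ evolves under $\Phi^0$. If $U$ changes by $d$ and $y$ jumps by $G\in H_\omega$, then

$$e^+=e^--d\,\mathcal T_\xi p+\mathcal T_\xi G.\tag{11}$$

Initially, $U=0$ and $e=\theta$. We use two kinds of steps.

*Ramp steps.* By Lemma 6, choose $\mathcal K$ with $C_1\|E(I+\mathcal K)\|\le1/4$, where $C_1$ comes from (3). Let $\mathcal K_\xi:=\mathcal T_\xi\mathcal K\mathcal T_{-\xi}$. Translations commute with $E$. Hence (3) and (W2) give $\delta_0>0$, independent of $\xi$, $t$, and $r$, such that

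$$\|\Phi^0_{t+1,t}(e+\mathcal K_\xi e)\|\le\tfrac12\|e\|\qquad\text{for }\|e\|\le\delta_0.$$

A ramp step changes $U$ by $d$, sets $e^+:=(I+\mathcal K_\xi)(e^--d\,\mathcal T_\xi p)$, and waits one unit of time. This jump has the form (11). The step has two properties.

- **(R1)** It always ends with $e\in\Theta_*$, because $v\in S_1(H)$ at that time.
- **(R2)** If $\|e^-\|$ and $|d|\|p\|$ are at most $\eta'\le\delta_0/2$, it ends with $\|e\|\le\eta'$.

*Sweeps.* Fix $n$ with $L/n<x_+-x_-$, and $\chi\in C_c^\infty(\omega)$ with $\sum_{j=0}^{n-1}\mathcal T_{jL/n}\chi=1$. Let $U_*\ge L$. A sweep starts at some time $s_0$, lasts $L/U_*$, and leaves $U$ unchanged. Let $e_{\rm in}$ be its initial error and $h$ the zero-mean primitive of $e_{\rm in}$. At the times $s_j:=s_0+jL/(nU_*)$, $0\le j<n$, we set

$$e^+:=e^--\big(h\,\mathcal T_{\xi(s_j)}\chi\big)_x.$$

These jumps also have the form (11). The final error $e_{\rm out}$ has two properties.

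- **(S1)** $\|e_{\rm out}\|\le C_*\|e_{\rm in}\|$, with $C_*\ge1$ independent of $U$, $U_*$, and $r$.
- **(S2)** If $U=U_*$, then $e_{\rm out}\to0$ as $U_*\to\infty$, uniformly in $e_{\rm in}\in\Theta_*$, $\xi(s_0)$, and $r$.

Property (S1) follows from (2), since each jump has norm at most $C\|e_{\rm in}\|$ and the duration is at most one.

For (S2), we have $\xi(s_j)=\xi(s_0)+jL/n$, so the jumps add up to $-e_{\rm in}$. The partial sums of the jumps, added to $e_{\rm in}$, range over a compact set independent of $U_*$. The $n$ intervening free flows are uniformly Lipschitz on bounded sets and tend to the identity on that compact set, by (W2). This proves (S2).

*The controller.* Choose the parameters in the following order:

1. $\eta>0$ with $C_*^2\eta\le\min\{\delta,\delta_0/2\}$;
2. $U_*$ so large that (S2) gives $\|e_{\rm out}\|\le\eta$;
3. an integer $N\ge1$ with $U_*\|p\|/N\le\eta$.

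Put

$$d(\theta):=\frac{U_*}N\min\Big\{1,\frac{\|\theta\|}\eta\Big\}.$$

Perform $N$ ramp steps with increment $d(\theta)$, one sweep, and $N$ ramp steps with increment $-d(\theta)$. Then repeat these three stages with the opposite increments. The total duration is $T_*:=4N+2L/U_*$.

The speed during the second half is the negative of the speed during the first half. Thus $U=\xi=0$ at time $T_*$, and $y(T_*)-r(T_*)=e(T_*)$.

If $\|\theta\|\ge\eta$, the first sweep runs at speed $U_*$ and ends with $\|e\|\le\eta$, by (R1) and (S2). If $\|\theta\|<\eta$, it ends with $\|e\|\le C_*\eta$, by (R2) and (S1). In both cases, (R2) and one more use of (S1) give $\|e(T_*)\|\le C_*^2\eta\le\delta$.

Finally, the jump times do not depend on $\theta$. By (W1) and the strong continuity of translations, the jumps and the force (10) depend continuously on $\theta$, in $H_\omega$ and $L^1(0,T_*;H_\omega)$ respectively. For $\theta=0$, we have $U\equiv0$ and $e\equiv0$, so they all vanish. They therefore define a virtual controller. ∎
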